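# Error Thresholds for Nonconvex Newton-MR Under Inconsistent Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Roosta proved that Newton-MR with a limited curvature test converges however poorly the Hessian is approximated. Their analysis uses one symmetric matrix for all products within a call to MINRES. We determine how far this requirement can be relaxed. Each product may deviate adversarially by $\delta$ from that of a symmetric matrix of norm at most one. All other operations are exact, the dimension is unrestricted, and the curvature tolerance $\tau$ and inexactness tolerance $\eta$ lie below an absolute constant. We prove that the MINRES iterate remains a descent direction for $\delta\le c\tau^{5/2}$, even for indefinite matrices and after orthogonality has been lost. A positive definite example shows that this is optimal up to a constant when $\eta^2\le\tau$. The limited curvature direction is far less robust. We determine its threshold up to a constant in the exponent; for $\eta^2=\tau$ it is $\exp(-\Theta(1/\tau))$. In our examples the errors change no scalar in the MINRES recurrences, yet the returned direction is orthogonal to the gradient.

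## 1. Introduction

We study Newton-MR methods for the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),$$
where $f$ is smooth, bounded below and possibly nonconvex. These methods apply MINRES [13] to the Newton system and search along one of two directions. If an inexactness test with tolerance $\eta$ is met, they use the MINRES iterate, called a solution (SOL) direction. If the residual has curvature at most $\tau$, they use that residual, called a limited curvature (LC) direction.

Lim and Roosta [5], extending [6, 7], showed that this scheme reaches $\|\nabla f\|\le\varepsilon_{\mathbf g}$ in $\mathcal O(\varepsilon_{\mathbf g}^{-2})$ operations under a Lipschitz gradient assumption. The Hessian may be replaced by an approximation $\bar{\mathbf H}$ with any bounded error. The proof rests on identities of MINRES [8] that require a single symmetric matrix in all products of one call. Finite differences, resampling between products, and low precision products all violate this requirement.

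Perturbed Krylov recurrences have a long history. Paige [11, 12] explained how Lanczos vectors lose orthogonality, Simon [14] studied the recurrence that governs this loss, and Greenbaum [3] interpreted the perturbed process as an exact one for a larger matrix. Recent treatments include [1, 4, 16]. Approximations of matrix functions survive the loss of orthogonality [10], and the attainable residual under inexact products is analyzed in [2, 15].

The closest work is that of Strakoš and Tichý [17] on conjugate gradients for positive definite systems. They show that error formulas derived from local orthogonality persist in finite precision, while formulas that need global orthogonality can fail. The descent identities of [8] are of the second kind, and they are needed for indefinite matrices. We have not found thresholds for their failure in the literature.

*Our aim is to find the largest inconsistency $\delta$ between products under which each of the two directions is still guaranteed to give descent.* Call these thresholds $\delta_{\rm SOL}$ and $\delta_{\rm LC}$, and scale so that $\|\bar{\mathbf H}\|\le1$. Put
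$$\kappa=\max\{\tau,\eta^2\},\qquad \tilde\tau=\max\{\tau,\eta^4\},\qquad N=\frac{1+|\log(\tilde\tau/\eta^2)|}{\kappa},\qquad B=N+\log\frac1\tau .$$
For $0<\eta,\tau\le c_0$ and unrestricted dimension, Theorems 1–4 give
$$c\,\tau^{5/2}\le\delta_{\rm SOL}\le C\kappa^{5/2},\qquad e^{-CB}\le\delta_{\rm LC}\le e^{-cB}. \tag{1.1}$$
The first pair of bounds matches when $\eta^2\le\tau$, so $\tau^{5/2}$ is the best guarantee that holds for every $\eta$. The second pair shows that the algorithm as a whole needs $\Theta(B)$ bits of consistency in the worst case.

Section 2 describes the algorithm. Section 3 proves the guarantees and gives a one-vector modification that tolerates arbitrary bounded errors. Section 4 constructs the examples, and Section 5 concludes. Some routine identities are verified in the Appendix.

### Notation

Vectors and matrices are bold, $\mathbf e_j$ is a coordinate vector, and unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_0$ is a sufficiently small absolute constant. Our $\tau$ is the quantity $\sigma d$ of [5], and we treat it as the parameter. If $\|\bar{\mathbf H}\|\le L$, the thresholds apply to $\eta/L$, $\tau/L$ and $\delta/L$.

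### Definitions

**Definition 1 ($\delta$-Run).** Let $0\le\delta\le1$ and $\mathbf g\ne\mathbf 0$, and let $\bar{\mathbf H}$ be symmetric with $\|\bar{\mathbf H}\|\le1$. A $\delta$-run is an execution of Algorithm 1 in which the product with the unit vector $\mathbf v_t$ is returned as
$$\mathbf h_t=\bar{\mathbf H}\mathbf v_t+\mathbf f_t,\qquad\|\mathbf f_t\|\le\delta .$$
All other operations are exact.

Equivalently, each product uses its own symmetric matrix within $\delta$ of $\bar{\mathbf H}$, since a scaled reflection maps $\mathbf v_t$ to $\mathbf f_t$. The matrix $\bar{\mathbf H}$ need not be close to the Hessian.

**Definition 2 (Thresholds).** The threshold $\delta_{\rm SOL}$ is the infimum of those $\delta$ for which some $\delta$-run, in some dimension, returns a SOL direction $\mathbf d$ with $\langle\mathbf g,\mathbf d\rangle\ge0$. The threshold $\delta_{\rm LC}$ is defined likewise.

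## 2. Newton-MR with Inconsistent Products

We write the Lanczos step of [5, Algorithm 1] with the sign of every second vector reversed. Starting from $\mathbf v_1=-\mathbf g/\|\mathbf g\|$, $\mathbf v_0=\mathbf 0$ and $\beta_1=0$, it reads
$$\alpha_t=\langle\mathbf v_t,\mathbf h_t\rangle,\qquad \beta_{t+1}\mathbf v_{t+1}=\alpha_t\mathbf v_t-\beta_t\mathbf v_{t-1}-\mathbf h_t. \tag{2.1}$$
Here $\beta_{t+1}$ is the norm of the right-hand side, and $\mathbf v_{t+1}=\mathbf 0$ if that norm vanishes. Whatever the errors are, induction gives $\mathbf v_{t+1}\perp\mathbf v_t$, and we have
$$|\alpha_t|\le2,\qquad\beta_{t+1}\le\beta_t+2. \tag{2.2}$$

At iteration $t$, let $\mathbf V=[\mathbf v_1,\dots,\mathbf v_{t+1}]$ and $\mathbf F=[\mathbf f_1,\dots,\mathbf f_t,\mathbf 0]$. Let $\mathbf T$ be the symmetric tridiagonal matrix of order $t+1$ with $T_{jj}=\alpha_j$ and $T_{j,j+1}=-\beta_{j+1}$. Its last diagonal entry is not used. The matrices $\bar{\mathbf H}\mathbf V+\mathbf F$ and $\mathbf V\mathbf T$ agree in their first $t$ columns.

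Let $\mathbf y^{(t)}$ minimize $\|\mathbf e_1-\mathbf T\mathbf y\|$ over $\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_t\}$, and put $\mathbf z^{(t)}=\mathbf e_1-\mathbf T\mathbf y^{(t)}$. The short recurrences of [5] evaluate both tests from $\mathbf T$ alone. They build the output from the $\mathbf v_j$ with coefficients that depend only on $\mathbf T$ and $\|\mathbf g\|$. With or without orthogonality, they therefore perform the following steps.

**Algorithm 1 (MINRES).** For $t=1,2,\dots$, carry out (2.1), and then:

1. *Condition 1 (inexactness).* If $\|\mathbf T\mathbf z^{(t-1)}\|<\eta\|\mathbf T\mathbf y^{(t-1)}\|$, return $\|\mathbf g\|\mathbf V\mathbf y^{(t-1)}$ as SOL.
2. *Condition 2 (limited curvature).* If $\langle\mathbf z^{(t-1)},\mathbf T\mathbf z^{(t-1)}\rangle\le\tau\|\mathbf z^{(t-1)}\|^2$, return $\|\mathbf g\|\mathbf V\mathbf z^{(t-1)}$ as LC.
3. If $\beta_{t+1}=0$, return $\|\mathbf g\|\mathbf V\mathbf y^{(t)}$ as SOL.

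The first inequality is strict, as in [5, Condition 1], so it never holds at $t=1$. We call an iteration *passed* if it is reached and neither condition holds.

Newton-MR calls Algorithm 1 with $\mathbf g=\nabla f(\mathbf x_k)$. It then performs an Armijo search with parameter $\rho\in(0,1)$ and ratio $\xi\in(0,1)$, which we start from the unit step. For LC directions the search may also track forward.

We parametrize $\mathbf T$ by setting $\pi_1=1$, $w_0=S_0=0$, and
$$w_{j-1}+w_j=\alpha_j\pi_j^2,\qquad w_j=\beta_{j+1}\pi_j\pi_{j+1},\qquad S_j=\sum_{i\le j}\pi_i^2 . \tag{2.3}$$
We also write $x_j=S_j-1$, $\boldsymbol\pi_j=\sum_{i\le j}\pi_i\mathbf e_i$ and $\mathbf u_j=\mathbf V\boldsymbol\pi_j$. If iteration $t$ is passed and $\beta_{t+1}=0$, we read $1/\pi_{t+1}$, $1/S_{t+1}$ and $\boldsymbol\pi_{t+1}/S_{t+1}$ as zero.

**Properties 1.** In a $\delta$-run with $\eta,\tau>0$, the following hold.

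(a) At iteration $t$, Condition 1 reads $\|\mathbf T\boldsymbol\pi_t\|^2<\eta^2S_tx_t$ and Condition 2 reads $w_t\le\tau S_t$. Here $\mathbf T\boldsymbol\pi_t=(w_t/\pi_t)\mathbf e_t-\beta_{t+1}\pi_t\mathbf e_{t+1}$. If $t$ is passed, then $\pi_j,w_j>0$ for $j\le t$, and
$$\mathbf T\boldsymbol\pi_j=w_j\Big(\frac{\mathbf e_j}{\pi_j}-\frac{\mathbf e_{j+1}}{\pi_{j+1}}\Big),\qquad \mathbf z^{(t)}=\frac{\boldsymbol\pi_{t+1}}{S_{t+1}},\qquad \mathbf y^{(t)}=\sum_{j\le t}\omega_j\boldsymbol\pi_j, \tag{2.4}$$
where $\omega_j=\theta_j/w_j$ and $\theta_j=1-S_j/S_{t+1}$.

(b) If $j$ is passed, then
$$\max\{w_{j-1},w_j\}\le2\pi_j^2,\qquad \pi_j^2\ge\tau S_j/2,\qquad S_{j-1}\le e^{-\tau/2}S_j,\qquad \|\boldsymbol\pi_j\|_1\le3\sqrt{S_j/\tau}.$$

(c) If $j$ is passed and $w_j\le2\pi_{j+1}^2$, then $w_j\ge\eta^2S_jx_j/4$. This applies whenever $j+1$ is passed.

(d) If iteration $t$ is reached, then $\beta_j\le2$ for $j<t$, and $\beta_t\le4$. If Condition 1 fails there, then $x_t\le56/\eta^2$.

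## 3. Theoretical Analyses

Throughout this section $0<\tau\le1$. We begin with Paige's commutator relation [11, 12], in the form it takes here.

**Lemma 1.** Let $\mathbf R$ be the strictly upper triangular part of $\mathbf V^\top\mathbf V$. Let $\mathbf E$ have entries $E_{ij}=\langle\mathbf f_i,\mathbf v_j\rangle-\langle\mathbf v_i,\mathbf f_j\rangle$ for $i<j\le t$, and zeros elsewhere. Then $\mathbf T\mathbf R-\mathbf R\mathbf T$ and $\mathbf E$ agree in their first $t$ columns. For $\mathbf a$ supported on the first $t$ coordinates,
$$|\mathbf a^\top\mathbf E\mathbf a|\le3\delta\|\mathbf a\|_1\max_m\Big\|\sum_{j\le m}a_j\mathbf v_j\Big\|. \tag{3.1}$$

*Proof.* Since $R_{j,j+1}=0$, the first $t$ columns of $\mathbf T\mathbf R-\mathbf R\mathbf T$ vanish on and below the diagonal. For $i<j\le t$, its $(i,j)$ entry therefore equals that of $\mathbf T\mathbf V^\top\mathbf V-\mathbf V^\top\mathbf V\mathbf T$. This entry is $\langle\mathbf h_i,\mathbf v_j\rangle-\langle\mathbf v_i,\mathbf h_j\rangle=E_{ij}$. The bound follows from
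$$\mathbf a^\top\mathbf E\mathbf a=\sum_ia_i\Big\langle\mathbf f_i,\sum_{j>i}a_j\mathbf v_j-\sum_{j<i}a_j\mathbf v_j\Big\rangle.\qquad\square$$

### 3.1 Solution Directions

Fix a passed iteration $t$. Write $\mathbf y=\mathbf y^{(t)}$, $\mathbf z=\mathbf z^{(t)}$, $\mathbf s=\mathbf V\mathbf y$ and $\mathbf r=\mathbf V\mathbf z$. With orthonormal Lanczos vectors, the slope $\langle\mathbf v_1,\mathbf s\rangle$ would equal $y_1=\sum_j\omega_j$. Without them we use
$$2\langle\mathbf v_1,\mathbf s\rangle=\langle\mathbf v_1+\mathbf r,\mathbf s\rangle-\langle\mathbf r-\mathbf v_1,\mathbf s\rangle. \tag{3.2}$$
We show that the first term is determined by local orthogonality. The second has an upper bound that comes from a discrete maximum principle.

Define
$$\Delta_j=\frac{\tau^2S_j}{w_j}\in(0,\tau),\qquad \ell_j=\sum_{i\le j}\Delta_i,\qquad \Gamma=\sum_{j\le t}\omega_jS_j,\qquad Y=\sum_{j\le t}\omega_j\sqrt{S_j}\,e^{\ell_j/16}.$$
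The exponential weights make our estimates independent of the length of the run. By Properties 1(b), the sequence $S_je^{-\ell_j/2}$ is nondecreasing for $j\le t$.

**Lemma 2.** We have
$$\sum_{j\le t}\omega_je^{\ell_j/4}\le4y_1,\qquad Y^2\le\frac{32y_1}{\tau^2},\qquad\|\mathbf y\|_1\le\frac{3Y}{\sqrt\tau},\qquad y_1\ge\frac\tau4 .$$

*Proof.* For $k\le t$, comparison with integrals gives
$$\sum_{j\le k}\Delta_je^{-\ell_j/4}\le4(1-e^{-\ell_k/4})\le2\int_0^{\ell_k}e^{-x/2}\,dx\le4\sum_{j\le k}\Delta_je^{-\ell_j/2}.$$
The number $\omega_j$ is $\Delta_je^{-\ell_j/2}$ times the positive nonincreasing factor $\tau^{-2}\theta_je^{\ell_j/2}/S_j$. Summation by parts thus yields the first claim.

By Cauchy–Schwarz and $\omega_jS_j\le\Delta_j/\tau^2$,
$$Y^2\le4y_1\tau^{-2}\sum_j\Delta_je^{-\ell_j/8}\le32y_1/\tau^2 .$$
The third claim follows from (2.4) and Properties 1(b). Finally,
$$y_1\ge(1-1/S_2)/w_1=\alpha_1/\|\mathbf h_1\|^2\ge\tau/4.\qquad\square$$

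Next, put $\zeta=\delta\tau^{-5/2}$, $b_0=0$, $b_j=\langle\mathbf u_j,\mathbf v_{j+1}\rangle/\pi_{j+1}$, and $M_j=\max_{i\le j}\|\mathbf u_i\|/\sqrt{S_i}\ge1$.

**Lemma 3.** For $j\le t$ with $\beta_{j+1}>0$, we have $|b_j|\le9\zeta M_j\ell_j$ and $M_{j+1}\le1+18\zeta\ell_j$.

*Proof.* The vector $\mathbf R\boldsymbol\pi_j$ is supported on indices less than $j$, so it is orthogonal to $\mathbf T\boldsymbol\pi_j$. Lemma 1 and (2.4) give
$$\boldsymbol\pi_j^\top\mathbf E\boldsymbol\pi_j=-\boldsymbol\pi_j^\top\mathbf R\mathbf T\boldsymbol\pi_j=w_j(b_j-b_{j-1}).$$
By (3.1) and Properties 1(b),
$$|b_j-b_{j-1}|\le9\delta\tau^{-1/2}M_jS_j/w_j=9\zeta M_j\Delta_j .$$
Summing proves the first bound. Since $\|\mathbf u_k\|^2=\sum_{i\le k}\pi_i^2(1+2b_{i-1})$, we get $M_{j+1}^2\le1+18\zeta\ell_jM_{j+1}$. Dividing by $M_{j+1}\ge1$ proves the second. $\square$

**Lemma 4.** Whether or not $\bar{\mathbf H}$ is definite,
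$$\langle\mathbf r-\mathbf v_1,\mathbf s\rangle\le\Gamma\|\mathbf r\|^2+\delta\|\mathbf y\|_1\big(\Gamma\|\mathbf r\|+\|\mathbf s\|\big).$$

*Proof.* For a unit eigenvector $\mathbf n$ of $\bar{\mathbf H}$, set
$$\varrho=\langle\mathbf n,\mathbf r\rangle,\qquad \phi_j=\langle\mathbf n,\mathbf F\boldsymbol\pi_j\rangle,\qquad \epsilon(\mathbf n)=\sum_j\omega_j|\phi_j|.$$
We claim that
$$\langle\mathbf n,\mathbf r-\mathbf v_1\rangle\langle\mathbf n,\mathbf s\rangle\le\Gamma\varrho^2+\epsilon(\mathbf n)\big(\Gamma|\varrho|+|\langle\mathbf n,\mathbf s\rangle|\big). \tag{3.3}$$
For a nonnegative eigenvalue, this follows from $\mathbf r-\mathbf v_1=-\bar{\mathbf H}\mathbf s-\mathbf F\mathbf y$ and $|\langle\mathbf n,\mathbf F\mathbf y\rangle|\le\epsilon(\mathbf n)$.

Suppose the eigenvalue is $-\lambda<0$. Let $\mathbf D$ be the $t\times t$ symmetric tridiagonal matrix with $D_{jj}=\pi_j^{-2}+\pi_{j+1}^{-2}$ and $D_{j,j+1}=-\pi_{j+1}^{-2}$. Let $\mathbf W=\operatorname{diag}(w_1,\dots,w_t)$ and $\mathbf S=(S_1,\dots,S_t)^\top$. Direct multiplication shows that
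$$\mathbf D\mathbf S=\mathbf e_t/\theta_t,\qquad(\mathbf D^{-1})_{ji}=S_{\min\{i,j\}}\theta_{\max\{i,j\}}\le S_j\theta_i .$$
By (2.4),
$$\bar{\mathbf H}\mathbf u_j+\mathbf F\boldsymbol\pi_j=w_j\Big(\frac{\mathbf v_j}{\pi_j}-\frac{\mathbf v_{j+1}}{\pi_{j+1}}\Big),\qquad \frac{\mathbf v_j}{\pi_j}=\frac{\mathbf u_j-\mathbf u_{j-1}}{\pi_j^2}.$$
Hence the numbers $a_j=\langle\mathbf n,\mathbf u_j\rangle$, $j\le t$, solve
$$(\mathbf D+\lambda\mathbf W^{-1})\mathbf a=\varrho\,\mathbf D\mathbf S+\mathbf W^{-1}\boldsymbol\phi .$$
Both $\mathbf D$ and $\mathbf D+\lambda\mathbf W^{-1}$ are positive definite with nonpositive off-diagonal entries, so their inverses are entrywise nonnegative. The resolvent identity then gives $0\le(\mathbf D+\lambda\mathbf W^{-1})^{-1}\le\mathbf D^{-1}$ entrywise. Consequently,
$$a_j/S_j=\gamma_j\varrho+\epsilon_j,\qquad0\le\gamma_j\le1,\qquad|\epsilon_j|\le\epsilon(\mathbf n).$$
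Now $\langle\mathbf n,\mathbf r-\mathbf v_1\rangle=(1-\gamma_1)\varrho-\epsilon_1$ and $\langle\mathbf n,\mathbf s\rangle=\sum_j\omega_jS_j(\gamma_j\varrho+\epsilon_j)$. These imply (3.3).

Over an orthonormal eigenbasis, Minkowski's inequality gives
$$\Big(\sum_{\mathbf n}\epsilon(\mathbf n)^2\Big)^{1/2}\le\sum_j\omega_j\|\mathbf F\boldsymbol\pi_j\|\le\delta\|\mathbf y\|_1 .$$
Summing (3.3) and applying Cauchy–Schwarz completes the proof. $\square$

**Theorem 1.** Let $\eta>0$, $0<\tau\le1$ and $\delta\le\tau^{5/2}$. Every SOL direction $\mathbf d=\|\mathbf g\|\mathbf V\mathbf y$ returned by a $\delta$-run satisfies $y_1\ge\tau/4$ and
$$-\langle\mathbf g,\mathbf d\rangle\ge\Big(\frac12-\frac{C\delta}{\tau^{5/2}}\Big)y_1\|\mathbf g\|^2,\qquad\|\mathbf d\|^2\le\frac{Cy_1}{\tau^2}\|\mathbf g\|^2 .$$

*Proof.* We have $\mathbf y=\mathbf y^{(t)}$ for some passed $t$, and $\zeta\le1$. Lemma 3 gives $M_j\le Ce^{\ell_j/16}$ for $j\le t$. Each partial sum
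$$\sum_{j\le m}y_j\mathbf v_j=\sum_i\omega_i\mathbf u_{\min\{i,m\}}$$
therefore has norm at most $CY$. With Lemma 2 and (3.1), this proves the bound on $\|\mathbf d\|$ and also
$$\delta\|\mathbf y\|_1Y\le96\zeta y_1,\qquad|\mathbf y^\top\mathbf E\mathbf y|\le C\zeta y_1 . \tag{3.4}$$

We next estimate three quantities, all of which vanish if $\beta_{t+1}=0$. Note that $\langle\mathbf z,\mathbf y\rangle=\Gamma/S_{t+1}$ and $S_j/S_{t+1}\le e^{-(\ell_t-\ell_j)/2}$. Lemma 2 thus gives $e^{\ell_t/4}\langle\mathbf z,\mathbf y\rangle\le4y_1$. By Lemma 3, both $M_{t+1}^2-1$ and $\max_{j\le t}|b_j|$ are at most $C\zeta e^{\ell_t/4}$. Hence
$$\Gamma\|\mathbf r\|^2\le\langle\mathbf z,\mathbf y\rangle+C\zeta y_1,\qquad|\mathbf z^\top\mathbf R\mathbf y|=\Big|\sum_jz_jy_jb_{j-1}\Big|\le C\zeta y_1 .$$
Similarly,
$$\Gamma\|\mathbf r\|\le C\sum_j\omega_j\sqrt{S_j}\,e^{\ell_t/16-(\ell_t-\ell_j)/4}\le CY .$$
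Lemma 4 and (3.4) now yield
$$\langle\mathbf r-\mathbf v_1,\mathbf s\rangle\le\langle\mathbf z,\mathbf y\rangle+C\zeta y_1. \tag{3.5}$$

Since $\mathbf T\mathbf y=\mathbf e_1-\mathbf z$ and $\mathbf R\mathbf e_1=\mathbf 0$, Lemma 1 gives
$$\mathbf y^\top\mathbf E\mathbf y=\mathbf e_1^\top\mathbf R\mathbf y-\mathbf z^\top\mathbf R\mathbf y+\mathbf y^\top\mathbf R\mathbf z .$$
Therefore
$$\begin{aligned}\langle\mathbf v_1+\mathbf r,\mathbf s\rangle&=(\mathbf e_1+\mathbf z)^\top(\mathbf I+\mathbf R+\mathbf R^\top)\mathbf y\\&=y_1+\langle\mathbf z,\mathbf y\rangle+2\mathbf z^\top\mathbf R\mathbf y+\mathbf y^\top\mathbf E\mathbf y\\&\ge y_1+\langle\mathbf z,\mathbf y\rangle-C\zeta y_1 .\end{aligned}$$
Insert this and (3.5) into (3.2). The terms $\langle\mathbf z,\mathbf y\rangle$ cancel, and the theorem follows. $\square$

**Remark 1.** The proof never requires the entries of $\mathbf R$ to be small. For $\delta\ll\tau^{5/2}$, loss of orthogonality can remove at most about half of the slope predicted by $\mathbf T$.

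### 3.2 Limited Curvature Directions

An LC direction returned at iteration $t$ equals $\|\mathbf g\|\mathbf u_t/S_t$. With exact products, $\langle\mathbf v_1,\mathbf u_t\rangle=1$.

**Theorem 2.** Let $0<\eta,\tau\le c_0$ and $\delta\le e^{-CB}$, with $C$ sufficiently large. If a $\delta$-run returns an LC direction at iteration $t$, then $\langle\mathbf v_1,\mathbf u_t\rangle\ge1/2$.

*Proof.* The claim is immediate for $t\le2$, so let $t\ge3$. Properties 1 give
$$S_t\le57/\eta^2,\qquad\|\boldsymbol\pi_t\|_1\le4\sqrt{S_t/\tau}. \tag{3.6}$$
Both $\log(1/\tau)$ and $\log(1/\eta)$ are at most $B$. Let $k$ be the first index up to $t$ with $x_k>\eta^{-16}x_2$, and let $k=t$ if there is none. With $\chi_j=\langle\mathbf v_1,\mathbf v_j\rangle/\pi_j$, summation by parts gives
$$\langle\mathbf v_1,\mathbf u_t\rangle-1=\sum_{j=2}^k\pi_j\langle\mathbf v_1,\mathbf v_j\rangle+(S_t-S_k)\chi_k+\sum_{j=k}^{t-1}(S_t-S_j)(\chi_{j+1}-\chi_j). \tag{3.7}$$

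*The first two terms.* Let $\mu_j=\max_{i<l\le j}|\langle\mathbf v_i,\mathbf v_l\rangle|$, with $\mu_1=0$. For $i<j<t$, Lemma 1 and Properties 1(d) give $\beta_{j+1}|R_{i,j+1}|\le10\mu_j+2\delta$. As $\beta_{j+1}\le4$, it follows that $\mu_{j+1}+\delta\le10(\mu_j+\delta)/\beta_{j+1}$. By (2.3),
$$\mu_k\le\delta\,\pi_k\prod_{j<k}\frac{10\pi_j^2}{w_j}.$$
The factors with $j\in\{1,2,k-1\}$ are each at most $10/\tau$. For the others, Properties 1(a,c) give $w_j\ge S_j(\tau+\eta^2x_j)/5$. Using $u\le e^u$ and $\pi_j^2=x_j-x_{j-1}$, their product is at most $e^{50J}$, where
$$J=\int_{x_2}^{\eta^{-16}x_2}\frac{dx}{(1+x)(\tau+\eta^2x)} .$$
If $\tau\ge\eta^4$, extending the integral to $(0,\infty)$ gives $J\le\log(\tau/\eta^2)/(\tau-\eta^2)\le N$, with the quotient read as $1/\tau$ when $\tau=\eta^2$. If $\tau<\eta^4$, then $J\le16\eta^{-2}\log(1/\eta)\le8N$.

Thus $\mu_k\le\delta e^{C'B}$ for an absolute constant $C'$. If $k<t$, then $\pi_k^2\ge\tau/2$. Together with (3.6), this bounds the first two terms of (3.7) by $1/4$ in total when $C$ is large.

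*The last term.* Suppose $k<t$. Then $\delta^2\le\tau/2\le\pi_2^2\le56\eta^{14}\le1$. Since $\alpha_1=w_1\le2\pi_2^2$ and $\beta_2\le2\pi_2$, we have $\|\mathbf h_1\|\le3\pi_2$. By symmetry of $\bar{\mathbf H}$,
$$|\langle\mathbf v_1,\mathbf h_i\rangle|\le\|\mathbf h_1\|+2\delta\le5\pi_2 .$$
For $2\le i\le t-2$, Properties 1(b,c) give $\pi_i^2\ge\eta^2x_i/8$. Treating the index $t-1$ separately, we obtain, for $j<t$,
$$\sum_{i=2}^j\pi_i\le\frac{7\sqrt{x_j}}\eta,\qquad\sum_{i=k}^{t-1}x_i^{-1/2}\le\frac{C}{\eta^2\sqrt{x_k}} .$$
The first bound uses $\sum_{i=2}^j(x_i-x_{i-1})/\sqrt{x_i}\le2\sqrt{x_j}$. The second uses the geometric growth $x_{i-1}\le(1-\eta^2/8)x_i$. Hence (2.4) gives, for $k\le j<t$,
$$w_j|\chi_{j+1}-\chi_j|=\Big|\sum_{i\le j}\pi_i\langle\mathbf v_1,\mathbf h_i\rangle\Big|\le2\pi_2^2+5\pi_2\sum_{i=2}^j\pi_i\le\frac{C\pi_2\sqrt{x_j}}\eta .$$
We also have $(S_t-S_j)/w_j\le C/(\eta^4x_j)$. This follows from Properties 1(c,d) if $w_j\le2\pi_{j+1}^2$. Otherwise $j=t-1$, and the ratio is at most $1/2\le28/(\eta^2x_j)$.

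The last term of (3.7) is therefore bounded by $C\eta^{-7}\pi_2/\sqrt{x_k}\le C\eta\le1/4$. $\square$

### 3.3 Iteration and Operation Complexity

We also consider an *anchored* variant of Algorithm 1. It subtracts from the right-hand side of the vector recurrence (2.1) its component along $\mathbf v_1$ before normalizing. This is classical reorthogonalization (see [14]) restricted to one vector, and it changes nothing when $\delta=0$.

**Corollary 1.** Let $f\ge f^\star$ have a 1-Lipschitz gradient, and let $0<\eta,\tau\le c_0$. Suppose that every call to MINRES is a $\delta$-run, and that either $\delta\le e^{-CB}$ with $C$ sufficiently large, or the anchored variant is used with any $\delta\le1$. Then each call uses at most $2+(2/\tau)\log(57/\eta^2)$ products, and
$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\rho\min\{1,2\xi(1-\rho)\}\,A\,\|\nabla f(\mathbf x_k)\|^2,\qquad A=c\tau\min\{\tau^3,\eta^2\}.$$
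In particular, for fixed parameters, $\mathcal O(1+(f(\mathbf x_0)-f^\star)\varepsilon_{\mathbf g}^{-2})$ gradients and products suffice to reach $\|\nabla f\|\le\varepsilon_{\mathbf g}$.

*Proof.* Properties 1 and Lemma 2 use only (2.2), the first Lanczos step and the two tests, so they also hold for the anchored variant. If iteration $t\ge2$ is reached, then $e^{\tau(t-2)/2}\le S_{t-1}\le57/\eta^2$. This bounds the number of products.

We claim that each direction satisfies
$$-\langle\mathbf g,\mathbf d\rangle\ge A\|\mathbf g\|^2,\qquad\langle\mathbf g,\mathbf d\rangle^2\ge A\|\mathbf g\|^2\|\mathbf d\|^2 .$$
In the first case, $B\ge1+\log(1/\tau)$ gives $\delta\le c\tau^{5/2}$, and the claim follows from Theorems 1 and 2 and (3.6). In the anchored case, $\langle\mathbf v_1,\mathbf V\mathbf a\rangle=a_1$ and $\|\mathbf V\mathbf a\|\le\|\mathbf a\|_1$ for all $\mathbf a$. The claim then follows from Lemma 2 and (3.6).

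The Armijo inequality holds for all steps up to $2(1-\rho)|\langle\mathbf g,\mathbf d\rangle|/\|\mathbf d\|^2$. The accepted step is thus at least the minimum of $1$ and $\xi$ times this number, which gives the stated decrease. $\square$

**Remark 2.** The Polyak–Łojasiewicz rates in [5, Theorem 1] are derived from a decrease inequality of this form, so they carry over with the new constant.

## 4. Worst-Case Examples

Perturbed Lanczos processes are known to produce repeated copies of an eigenvector [3, 12]; see also [9]. We use this phenomenon in reverse. We design a tridiagonal matrix with two separated approximate eigenvectors for one eigenvalue, and tilt the second toward the first.

**Lemma 5.** Let $\mathbf T$ be an $n\times n$ symmetric tridiagonal matrix with negative sub-diagonal entries and $\|\mathbf T\|\le1$. Suppose the exact run with $\bar{\mathbf H}=\mathbf T$ and $\mathbf g=-\mathbf e_1$ returns $\mathbf d$. Let $\mathbf p,\mathbf q$ be unit vectors such that, for some $m$,
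$$p_j=0\ \ (j\ge m),\qquad q_j=0\ \ (j\le m),\qquad|p_1\langle\mathbf q,\mathbf d\rangle|\ge4d_1>0 .$$
For $\lambda\in\mathbb R$, put $\mathbf T_\lambda=\mathbf T-\lambda\mathbf I$ and $\epsilon=\|\mathbf T_\lambda\mathbf p\|+\|\mathbf T_\lambda\mathbf q\|$. Then there are product errors with
$$\|\mathbf f_j\|\le|(\mathbf T_\lambda\mathbf q)_j|+\epsilon|q_j|$$
that leave all $\alpha_j$, $\beta_j$ and stopping decisions unchanged, and make the output nonzero and orthogonal to $\mathbf g$. All the products come from one fixed, not necessarily symmetric, matrix within $3\epsilon$ of $\mathbf T$. The same holds with a strict ascent direction as output.

*Proof.* Choose the sign of $\mathbf q$ so that $p_1\langle\mathbf q,\mathbf d\rangle>0$. For $0\le\gamma\le1/2$, define
$$\mathbf k=-\gamma\mathbf p-\big(1-\sqrt{1-\gamma^2}\big)\mathbf q,\qquad\mathbf V=\mathbf I+\mathbf k\mathbf q^\top .$$
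Then $\mathbf V^\top\mathbf V=\mathbf I-\gamma(\mathbf p\mathbf q^\top+\mathbf q\mathbf p^\top)\succeq\mathbf I/2$. Because the supports are separated, the columns $\mathbf v_j$ of $\mathbf V$ are unit vectors, consecutive columns are orthogonal, and $\mathbf v_1=\mathbf e_1$.

Answer each product using $\mathbf V\mathbf T\mathbf V^{-1}$, so that the answer to $\mathbf v_j$ is $\mathbf V\mathbf T\mathbf e_j$. By induction, (2.1) reproduces the columns of $\mathbf V$ and the entries of $\mathbf T$. The errors are the columns of
$$\mathbf V\mathbf T-\mathbf T\mathbf V=\mathbf k(\mathbf T_\lambda\mathbf q)^\top-(\mathbf T_\lambda\mathbf k)\mathbf q^\top .$$
Both error bounds follow from $\|\mathbf k\|\le1$, $\|\mathbf T_\lambda\mathbf k\|\le\epsilon$ and $\|\mathbf V^{-1}\|\le\sqrt2$.

The output is $\mathbf V\mathbf d\ne\mathbf 0$, and $-\langle\mathbf g,\mathbf V\mathbf d\rangle=d_1-\gamma p_1\langle\mathbf q,\mathbf d\rangle$. This vanishes for some $\gamma\le1/4$ and is negative for $\gamma=1/2$. $\square$

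### 4.1 Solution Directions

**Theorem 3.** Let $0<\eta,\tau\le c_0$. There is a $\delta$-run with $\delta\le C\kappa^{5/2}$ and positive definite $\bar{\mathbf H}$, in dimension $\mathcal O(1/\kappa)$, that returns a nonzero SOL direction orthogonal to $\mathbf g$.

*Proof.* Let $m=\lfloor10^{-10}/\kappa\rfloor$, $l=2048m$ and $n=4l$. Define $\mathbf T$ by
$$\alpha_1=\frac1{4m},\qquad\beta_2=\frac1{4\sqrt m},\qquad\alpha_j=\frac12\ \ (2\le j\le n),\qquad\beta_j=\frac14\ \ (3\le j\le n).$$
Its absolute row sums are at most one. From (2.3), $w_j=1/(4m)$ for all $j$, and $\pi_j=m^{-1/2}$ for $j\ge2$. The pivots $w_j/\pi_j^2$ are positive, so $\mathbf T\succ0$.

We have $S_j\le8193$, so $w_j>\tau S_j$. For $j\ge2$ we also have $\|\mathbf T\boldsymbol\pi_j\|^2\ge1/(16m)\ge\eta^2S_jx_j$. All $n$ iterations are thus passed, and the exact run returns the SOL direction
$$d_j=4m\pi_j(n+1-j),\qquad d_1=16ml .$$

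Let $\varphi(x)=(\max\{1-x^2,0\})^2$. Its second differences with step $h$ are at most $8h^2$ in absolute value. Let $\mathbf p$ and $\mathbf q$ be the unit vectors with
$$p_j\propto\pi_j\,\varphi\Big(\frac{j-1}m\Big),\qquad q_j\propto\varphi\Big(\frac{j-2l}l\Big).$$
They are supported on $j\le m$ and $l<j<3l$, respectively. Before normalization, their squared norms lie in $[1,2]$ and $[l/4,\infty)$. Hence
$$p_1\ge1/\sqrt2,\qquad 0\le q_j\le2/\sqrt l,\qquad \sum_jq_j\ge\sqrt l/2 .$$
On the support of $\mathbf q$ we have $d_j\ge4l\sqrt m$, so
$$p_1\langle\mathbf q,\mathbf d\rangle\ge\sqrt{2m}\,l^{3/2}=4d_1 .$$

It remains to bound the errors. We have $|(\mathbf T\mathbf p)_1|\le(1-\varphi(1/m))/(4m)\le m^{-3}/2$. The entries with $2\le j\le m+1$ are scaled second differences, bounded by $2m^{-5/2}$, and the rest vanish. Thus $\|\mathbf T\mathbf p\|\le3m^{-2}$. Likewise $|(\mathbf T\mathbf q)_j|\le4l^{-5/2}$ and $\|\mathbf T\mathbf q\|\le Cl^{-2}$.

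Lemma 5, with $\lambda=0$ and separating index $m+1$, gives $\|\mathbf f_j\|\le Cm^{-5/2}\le C\kappa^{5/2}$. $\square$

### 4.2 Limited Curvature Directions

**Theorem 4.** Let $0<\eta,\tau\le c_0$. There is a $\delta$-run with $\delta\le e^{-cB}$, in dimension $\mathcal O(N)$, that returns a nonzero LC direction orthogonal to $\mathbf g$. Its products come from one fixed nonsymmetric matrix within $\delta$ of $\bar{\mathbf H}$. If $\eta\le\tau/100$, then $\bar{\mathbf H}$ can be taken positive definite.

*Proof.* We give two examples, with errors at most $e^{-cN}$ and $\tau^{1/3}$. The better of the two has error at most $e^{-cB}$, for a smaller $c$. If $\eta\le\tau/100$, then $B\le2N$, so the first example suffices.

*First example: the matrix.* Put
$$\varrho=\sqrt{\tilde\tau}/\eta\in[\eta,1/\eta],\qquad a=\min\{1,\sqrt\varrho\},\qquad X=e\max\{1,\varrho\},\qquad\nu=2\cdot10^5\kappa\le1 .$$
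Then $a^2\ge\max\{\eta,\tau/\kappa\}$ and $\eta^2(1+X)\le4\kappa$. Let $t$ be the least integer with $a^2(1+\nu)^{t-2}>X$. Since $\log(X/a^2)=1+|\log\varrho|$, we have $cN\le t\le CN$. We may assume $t\ge20$ by the choice of $c_0$.

Prescribe $\pi_1=1$ and
$$x_j=a^2(1+\nu)^{j-2},\qquad w_j=\frac{\nu x_j}{200}\qquad(2\le j<t),$$
$$w_1=\frac{a^2}{2+2a^2},\qquad\pi_t^2=\frac{10}{a\eta},\qquad w_t=\frac{\tau S_t}2,\qquad\beta_{t+1}=\frac{\eta S_t}{\pi_t}.$$
Thus $\pi_2=a$, and $\pi_{j+1}^2=\nu x_j$ for $2\le j\le t-2$. Through (2.3), these data define a matrix $\mathbf T$ of order $n=t+1$, except for its entry $\alpha_n$.

Iteration 1 is passed, since $w_1\ge a^2/4>\tau$. For $2\le j<t$,
$$w_j=1000\kappa x_j>2\tau x_j/a^2\ge\tau S_j .$$
One of $w_j/\pi_j^2$ and $w_j/\pi_{j+1}^2$ is at least $1/200$, so
$$\|\mathbf T\boldsymbol\pi_j\|^2\ge w_j/200=5\kappa x_j\ge\eta^2S_jx_j .$$
These iterations are therefore passed too. At iteration $t$ we have $\|\mathbf T\boldsymbol\pi_t\|\ge\eta S_t$ and $w_t<\tau S_t$. The exact run thus returns the LC direction $\boldsymbol\pi_t/S_t$.

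Since $1+X\le4/\eta$, we have $S_t\le2\pi_t^2$ and $\beta_n\le7\eta^{1/4}\le1/100$. The ratios $w_j/\pi_j^2$ for $2\le j\le t$, and $w_j/\pi_{j+1}^2$ for $2\le j<t$, are also at most $1/100$. Consequently,
$$\mathbf T=\tfrac12\mathbf p_0\mathbf p_0^\top+\alpha_n\mathbf e_n\mathbf e_n^\top+\mathbf G,\qquad\mathbf p_0=\frac{a\mathbf e_1-\mathbf e_2}{\sqrt{1+a^2}},$$
where $\mathbf G$ is tridiagonal and $\|\mathbf G\|\le0.04$.

*First example: the two vectors.* Let $m=\lfloor n/2\rfloor$. The principal block on indices $1,\dots,m-1$ has largest eigenvalue $\lambda\in[0.46,0.54]$. The largest eigenvalue of the block on $m+1,\dots,n$ is continuous in $\alpha_n>0$ and lies within $0.04$ of it. Choose $\alpha_n\in[0.42,0.58]$ so that it equals $\lambda$. Then $\|\mathbf T\|\le1$. Let $\mathbf p$ and $\mathbf q$ be the corresponding unit eigenvectors of the two blocks, extended by zeros.

For $j\ge3$, the rows from $j$ onward of the first eigenvalue equation give $\lambda\|\mathbf p_{\ge j}\|\le0.04\|\mathbf p_{\ge j-1}\|$. Hence $\|\mathbf p_{\ge j}\|\le10^{2-j}$, and in the same way $\|\mathbf q_{\le j}\|\le10^{j-n}$. The vectors
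$$\mathbf T_\lambda\mathbf p=-\beta_mp_{m-1}\mathbf e_m,\qquad\mathbf T_\lambda\mathbf q=-\beta_{m+1}q_{m+1}\mathbf e_m$$
therefore have norm at most $10^{1-m}$.

The decay also gives $p_1^2+p_2^2\ge0.99$ and $|q_n|\ge0.99$. From $(\lambda-\alpha_1)p_1=-\beta_2p_2$ and $\beta_2\ge a/4$, we get $|p_2|\le2.16|p_1|/a$. It follows that $|p_1|\ge a/3$. Next,
$$\lambda\langle\mathbf q,\boldsymbol\pi_t\rangle=\frac{w_t}{\pi_t}q_t-\eta S_tq_n+\beta_{m+1}q_{m+1}\pi_m .$$
The nonzero entries of $\mathbf q$ alternate in sign, by the Perron–Frobenius theorem applied after conjugation with $\operatorname{diag}((-1)^j)$. The first two terms thus have the same sign. The third has modulus at most one, because $\pi_m^2\le2^m$. As $\eta S_t\ge10/a$, we obtain
$$|p_1\langle\mathbf q,\boldsymbol\pi_t\rangle|\ge\frac a3\cdot\frac{9.9/a-1}{0.54}>4 .$$
Lemma 5 now applies, with $3\epsilon\le10^{2-m}\le e^{-cN}$.

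The first $t$ pivots of $\mathbf T$ are positive. The last one is
$$\alpha_n-\beta_n^2\pi_t^2/w_t\ge0.42-40\eta/(a\tau).$$
If $\eta\le\tau/100$, then $a=1$ and this pivot is positive, so $\mathbf T\succ0$.

*Second example.* Take $n=5$ and
$$(\alpha_1,\dots,\alpha_5)=\big(2\tau,\tfrac14,0,0,0\big),\qquad(\beta_2,\dots,\beta_5)=\big(\tfrac{\sqrt\tau}2,\tfrac{\sqrt\tau}{12},\tfrac14,\tfrac14\big).$$
Then $\|\mathbf T\|\le1$, $(\pi_1,\pi_2,\pi_3)=(1,4\sqrt\tau,6)$ and $(w_1,w_2,w_3)=(2\tau,2\tau,-2\tau)$. Condition 1 fails in the first three iterations, because $\|\mathbf T\boldsymbol\pi_2\|^2\ge\tau/4$ and $\|\mathbf T\boldsymbol\pi_3\|\ge3/2$. Condition 2 first holds at $t=3$.

Choose $\mathbf p=\mathbf e_1$, $\mathbf q=(\mathbf e_3-\mathbf e_5)/\sqrt2$ and $\lambda=0$. Then $p_1\langle\mathbf q,\boldsymbol\pi_3\rangle=3\sqrt2>4$ and $\epsilon\le\sqrt\tau$. Lemma 5 applies with $3\epsilon\le\tau^{1/3}$. $\square$

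Theorems 1–4 together prove (1.1).

**Remark 3.** These examples stop Newton-MR at its first step. When $\mathbf T\succ0$, take $f(\mathbf x)=\frac12\langle\mathbf x,\mathbf T\mathbf x\rangle-\langle\mathbf e_1,\mathbf x\rangle$ and start at $\mathbf 0$, so that $\bar{\mathbf H}$ is the exact Hessian. Otherwise take $f(\mathbf x)=\frac12\|\mathbf x\|^2-\langle\mathbf e_1,\mathbf x\rangle$, for which $\mathbf T$ is an inexact Hessian admitted by [5]. In both cases $f$ is strongly convex, and every nonzero step along the returned line increases it. Neither another line search nor a reversal of the direction helps.

**Remark 4.** The second matrix in the proof of Theorem 4, built with any small positive parameter, gives the same run under the nonpositive curvature test $\tau=0$ of [7]. For $\eta\le c_0$, that test therefore has no positive error tolerance, already in dimension five.

## 5. Conclusion

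Newton-MR tolerates any bounded error that is shared by all products through one symmetric matrix. For small $\eta$ and $\tau$ and unrestricted dimension, its worst-case tolerance for other errors is $\exp(-\Theta(B))$. The limited curvature direction sets this limit. The MINRES iterate tolerates errors of order $\tau^{5/2}$, and no more when $\eta^2\le\tau$. Orthogonalizing each Lanczos vector against the gradient removes the restriction for bounded errors.

When $\tau\ll\eta^2$, our bounds on $\delta_{\rm SOL}$ leave a gap between $\tau^{5/2}$ and $\eta^5$, although this does not affect the threshold of the whole algorithm. Our errors are adversarial and our constants are not optimized. We make no claim about the probability of failure under random errors or a particular floating-point arithmetic.

## References

1. T. Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.
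2. J. van den Eshof and G. L. G. Sleijpen. Inexact Krylov subspace methods for linear systems. *SIAM J. Matrix Anal. Appl.* 26, 2004.
3. A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113, 1989.
4. A. V. Knyazev. Repeated Lanczos eigenvectors as reflections in Plato's cave. arXiv:2612.00429, 2026.
5. A. Lim and F. Roosta. Complexity guarantees for nonconvex Newton-MR under inexact Hessian information. arXiv:2308.09912.
6. Y. Liu and F. Roosta. Convergence of Newton-MR under inexact Hessian information. *SIAM J. Optim.* 31, 2021.
7. Y. Liu and F. Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095.
8. Y. Liu and F. Roosta. MINRES: from negative curvature detection to monotonicity properties. *SIAM J. Optim.* 32, 2022.
9. G. Meurant and Z. Strakoš. The Lanczos and conjugate gradient algorithms in finite precision arithmetic. *Acta Numer.* 15, 2006.
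10. C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. *SODA*, 2018.
11. C. C. Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. *J. Inst. Math. Appl.* 18, 1976.
12. C. C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. *Linear Algebra Appl.* 34, 1980.
13. C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.* 12, 1975.
14. H. D. Simon. Analysis of the symmetric Lanczos algorithm with reorthogonalization methods. *Linear Algebra Appl.* 61, 1984.
15. V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.* 25, 2003.
16. M. Sinha. Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model. arXiv:2609.08066, 2026.
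17. Z. Strakoš and P. Tichý. On error estimation in the conjugate gradient method and why it works in finite precision computations. *Electron. Trans. Numer. Anal.* 13, 2002.

## Appendix: Proof of Properties 1

(a) We argue by induction on $t$, starting from $\mathbf z^{(0)}=\mathbf e_1$. By (2.3), rows $i<t$ of $\mathbf T\boldsymbol\pi_t$ vanish. Row $t$ equals $\alpha_t\pi_t-\beta_t\pi_{t-1}=w_t/\pi_t$, and row $t+1$ equals $-\beta_{t+1}\pi_t$. Since $\mathbf z^{(t-1)}=\boldsymbol\pi_t/S_t$,
$$\|\mathbf z^{(t-1)}\|^2=\frac1{S_t},\qquad\langle\mathbf z^{(t-1)},\mathbf T\mathbf z^{(t-1)}\rangle=\frac{w_t}{S_t^2},\qquad\|\mathbf T\mathbf y^{(t-1)}\|^2=\frac{x_t}{S_t}.$$
These give the two tests. If $t$ is passed, then $w_t>0$, and the first formula of (2.4) follows. Telescoping gives
$$\mathbf T\sum_{j\le t}\omega_j\boldsymbol\pi_j=\mathbf e_1-\boldsymbol\pi_{t+1}/S_{t+1}.$$
The residual $\boldsymbol\pi_{t+1}/S_{t+1}$ is orthogonal to $\mathbf T\mathbf e_1,\dots,\mathbf T\mathbf e_t$. This identifies $\mathbf y^{(t)}$ and $\mathbf z^{(t)}$.

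(b) Both $w_{j-1}$ and $w_j$ are nonnegative, and their sum is $\alpha_j\pi_j^2\le2\pi_j^2$. With $w_j>\tau S_j$, this gives the first three bounds. For the fourth,
$$\sum_{i\le j}\pi_i\le\sqrt{\frac2\tau}\sum_{i\le j}\frac{S_i-S_{i-1}}{\sqrt{S_i}}\le2\sqrt{\frac{2S_j}\tau}.$$

(c) We have $\eta^2S_jx_j\le\|\mathbf T\boldsymbol\pi_j\|^2=w_j^2(\pi_j^{-2}+\pi_{j+1}^{-2})\le4w_j$.

(d) For $2\le j<t$, part (b) gives $\beta_j=w_{j-1}/(\pi_{j-1}\pi_j)\le2$. Then (2.2) gives $\beta_t\le4$ and $\beta_{t+1}\le6$. If Condition 1 fails,
$$\eta^2S_tx_t\le(\alpha_t\pi_t-\beta_t\pi_{t-1})^2+\beta_{t+1}^2\pi_t^2\le56S_t.\qquad\square$$
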